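# How Many Evaluations Can Pseudo-Points Replace in Bayesian Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-points are data that a Bayesian optimization (BO) algorithm receives without the objective being evaluated there. We ask how many real evaluations they can replace when the noise is Gaussian with known variance. We require the entire run of $T$ iterations to be close in total variation to a real run on the objective plus a random constant. For every algorithm, and for objectives in a known Hölder class of order at least one, we give a sufficient condition and a locally necessary condition on the number of evaluations. They agree up to constant factors, and one black-box framework attains the bound. Under a Gaussian process prior, any algorithm with $\tilde O(\sqrt T)$ cumulative regret, including upper confidence bound (UCB), can then be run with $\tilde O(\sqrt T)$ evaluations for the squared exponential kernel. For the Matérn kernel with $\nu>2$, it can be run with $O(T^a)$ evaluations for every $a>\nu/(2\nu-2)$. Both exponents are optimal. Under the same Matérn priors, the saving available for arbitrary algorithms is only $T^{1+o(1)}/\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain.

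## 1 Introduction

Consider the problem
$$x^*\in\arg\max\nolimits_{x\in\mathcal X}f(x),\qquad \mathcal X=[0,1]^d,$$
where $f$ is accessible only through noisy and expensive evaluations. Bayesian optimization (BO) fits a Gaussian process (GP) to the data and chooses each query with an acquisition function. Ordinarily, each iteration costs one evaluation.

Most theory counts iterations. Srinivas et al. [2] bounded the cumulative regret of the upper confidence bound (UCB) rule. For smooth GP priors, Scarlett [3] showed that the optimal order in one dimension is $\sqrt T$ up to logarithms. Iwazaki [4] proved an $\tilde O(\sqrt T)$ bound for UCB under sufficiently smooth priors; see also [5]. With $n$ evaluations, these results yield a recommendation with regret $\tilde O(n^{-1/2})$.

Qian, Xiong and Xue [1] proposed to enlarge the data for free with *pseudo-points*, which copy observed values to unevaluated neighbors. Their analysis compares these values with those that real evaluations would have returned. The difference adds at least a constant to their regret bound in every iteration that uses a pseudo-point, so the bound does not establish a saving. Imputed values are also used for pending evaluations in parallel BO [6, 7], and pseudo-data from polynomial regression have been tested experimentally [8].

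In this paper, we ask whether pseudo-points can be as good as real evaluations, and how many evaluations they can then replace. We allow one relaxation: the run may imitate a run on $f+c$, where $c$ is a small random constant. This changes neither the maximizer nor the regret of any point. We propose a framework, BO with faithful pseudo-points (BO-FPP), and prove three results for Gaussian noise of known variance.

- **Every algorithm (Theorem 1).** Let $f$ lie in a known Hölder class of order $s\ge1$. Roughly, $n$ evaluations suffice when $\min_z\sum_t\min\{1,\|x_t-z\|^2/h^2\}\lesssim n$, where $h\asymp n^{-1/(2s)}$. When this quantity exceeds a larger multiple of $n$, no scheme works for both $f$ and a certain nearby function. The horizon $T$ does not otherwise enter.
- **Low-regret algorithms (Theorem 2).** Under a squared exponential (SE) prior, $T$ iterations of any algorithm with $\tilde O(\sqrt T)$ regret need only $\tilde O(\sqrt T)$ evaluations. Under a Matérn prior with $\nu>2$, the optimal exponent is $\nu/(2\nu-2)$. The regret of a recommendation after $n$ evaluations improves from the exponent $1/2$ to $1$, or to any exponent below $1-1/\nu$, respectively.
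- **The worst algorithm (Theorem 3).** Under a GP prior, of order $T/\sqrt{\gamma_T}$ evaluations can be saved for every algorithm once $T$ is large compared with $\gamma_T$. For Matérn priors with $\nu>2$, this is optimal up to a factor $T^{o(1)}$.

The closest statistical problem is sample amplification [9, 10], where $n$ independent samples from a $D$-dimensional model can typically be extended by about $n/\sqrt D$. The authors of [9] suggest that restricted downstream algorithms might allow much larger gains. We obtain polynomial gains for optimizers, with adaptive queries, at the price of the constant $c$.

Several ingredients are known. Gaussian linear experiments are ordered by their information matrices [11], sequential comparisons are studied in [12], and Lemma 2 is a form of Gaussian thinning [13]. Theorem 3 adapts the mixing of real and synthetic samples in [9, 10] and Arimoto's converse argument [15]. The rate $n^{-(s-1)/s}$ for optimizing a smooth strongly concave function is classical [14]. Our contribution is to reproduce the whole run of an arbitrary BO algorithm at the optimal evaluation cost.

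Section 2 gives the background and Section 3 the framework. Section 4 analyzes a fixed objective, Section 5 treats GP priors, and Section 6 concludes.

## 2 Background

An evaluation at $x$ returns $f(x)+\epsilon$, where the noises $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$ is known. We write $D_t=((x_i,y_i))_{i\le t}$. On $\mathcal X$, $\|\cdot\|$ is the maximum norm. The notations $\tilde O$ and $\tilde\Omega$ hide powers of logarithms.

### 2.1 GPs

For a zero-mean GP with kernel $k$, let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance computed from $D_t$. Let $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$, and let
$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T).$$
Every sequence of points satisfies [2]
$$\sum_{t\le T}\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)=\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2\gamma_T.\tag{1}$$

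Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For a bounded linear functional $F$ on $\mathcal H$ and any nonzero $g\in\mathcal H$, the variational formula for the posterior variance gives
$$\mathrm{Var}(F(f)\mid D_t)\ge\frac{F(g)^2}{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2}.\tag{2}$$

### 2.2 Acquisition Functions

An *algorithm* $\mathcal A$ is any measurable rule that selects $x_t$ from $D_{t-1}$ and an independent random seed. This covers every acquisition function, with or without hyper-parameter tuning. Conditioning on the past always includes conditioning on the seed.

UCB maximizes $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. We take $\beta_t=(4d+4)\log t+O(1)$, which includes the schedule analyzed in [1, 2].

### 2.3 Regrets and Distances

Let $r(x)=f(x^*)-f(x)$ and $R_T=\sum_{t\le T}r(x_t)$.

We compare laws in total variation (TV). Suppose two sequential experiments select points by the same rule, and their replies are conditionally Gaussian with variance $\sigma^2$. If the squared differences of the conditional means sum to at most $S$ along every history, then the chain rule for relative entropy and Pinsker's inequality give
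$$\mathrm{TV}\le\sqrt S/(2\sigma).\tag{3}$$

## 3 The BO-FPP Framework

For $m\in(0,\infty]$, let $P_{f,m}$ be the law of $D_T$ when $\mathcal A$ runs on $f+c$. Here $c\sim\mathcal N(0,\sigma^2/m)$ is drawn once, and $c=0$ if $m=\infty$.

A *scheme with budget $n$* is any randomized procedure that makes at most $n$ adaptive evaluations of $f$ and outputs either a data set $D_T$ or a failure symbol. Let $Q_f$ be the law of its output. Its *error* on $f$ is $\mathrm{TV}(Q_f,P_{f,m})$. A small error means that even an observer who knows $f$ cannot tell the output from a real run on $f+c$.

The idea is as follows. A good optimizer places most queries close together. These queries measure their common level very precisely, but they carry little information about the differences between their values. The constant $c$ removes the need to reproduce the level, and a few well-spaced evaluations supply the information about the differences.

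For a sequence of numbers or vectors $v_1,v_2,\dots$, define the Helmert-type contrasts
$$\bar v_t=\frac{\sum_{i\le t}v_i}{m+t},\qquad\rho_t=\sqrt{\frac{m+t-1}{m+t}},\qquad\Delta_tv=\rho_t(v_t-\bar v_{t-1}).$$
For $m=\infty$, set $\Delta_tv=v_t$. For a function $g$, $\Delta_tg$ refers to the sequence $g(x_i)$.

For an axis-parallel cube $B$, take the tensor grid of the $q$ Chebyshev zeros on each side. Let $\boldsymbol\ell(x)\in\mathbb R^{q^d}$ be the vector of its Lagrange polynomials, and let $\Pi_Bf$ be the interpolant of $f$ on this grid.

BO-FPP keeps a *reserve* $(\mathbf V,\mathbf b)$, which is initially empty. To *deposit $j$ evaluations at $x$*, it evaluates $f$ there $j$ times and adds one coordinate to the reserve. The new diagonal entry of $\mathbf V$ is $j$, and the new entry of $\mathbf b$ is the sum of the results. All other new entries, including those of previously defined vectors, are zero.

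> **Algorithm 1: BO-FPP Framework**
>
> **Input:** algorithm $\mathcal A$, iteration budget $T$.
> **Parameter:** integers $m,q\ge1$ and $h\in(0,1/4]$. Put $M=5d^22^dq^4m$.
>
> For $t=1,\dots,T$:
>
> 1. Obtain $x_t$ from $\mathcal A$.
> 2. If $t=m+1$, let $z_0$ be a coordinatewise median of $x_1,\dots,x_m$. By a fixed rule, choose a cube $B\subseteq\mathcal X$ of side $4h$ containing all points of $\mathcal X$ within $2h$ of $z_0$. Deposit $M$ evaluations at each node of $B$.
> 3. If $t\le m$ or $x_t\notin B$, the round is *direct*. Fail if this makes the number of direct rounds exceed $5m/4$. Otherwise deposit three evaluations at $x_t$, and let $\boldsymbol\phi_t$ be the unit vector of the new coordinate.
> 4. If the round is not direct, $x_t$ is a *pseudo-point*. Let $\boldsymbol\phi_t$ equal $\boldsymbol\ell(x_t)$ on the node coordinates and zero elsewhere.
> 5. Put $\mathbf a_t=\Delta_t\boldsymbol\phi$ and $\omega_t=\mathbf a_t^{\mathrm T}\mathbf V^{-1}\mathbf a_t$. Fail if $\omega_t\ge1$.
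> 6. Draw $w_t\sim\mathcal N\big(\mathbf a_t^{\mathrm T}\mathbf V^{-1}\mathbf b,\ \sigma^2(1-\omega_t)\big)$.
> 7. Update $\mathbf V\leftarrow\mathbf V-\mathbf a_t\mathbf a_t^{\mathrm T}$ and $\mathbf b\leftarrow\mathbf b-\mathbf a_tw_t$.
> 8. Return $y_t=\bar y_{t-1}+w_t/\rho_t$ to $\mathcal A$.

As in [1], a pseudo-point inherits earlier values, here through $\bar y_{t-1}$. It also receives a correction from the reserve. Step 7 subtracts the information just used, so that it is never counted twice.

The number of evaluations is at most
$$15m/4+q^dM\le7d^22^dq^{d+4}m,\tag{4}$$
whatever the value of $T$.

## 4 Theoretical Analysis

Put $\tau_h(x,z)=\min\{1,\|x-z\|/h\}$. The *spread* of the queries at scale $h$ is
$$N_T(h)=\min_{z\in\mathcal X}\sum_{t\le T}\tau_h(x_t,z)^2 .$$
It is nondecreasing in $T$. For $s\ge1$, let $[f]_s$ be the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the partial derivatives of $f$ of order $\lceil s\rceil-1$.

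**Assumption 1.** $[f]_s\le L$ for known $s\ge1$ and $L>0$.

**Theorem 1.** *There are $c_1,C_1,\varepsilon_0>0$, depending only on $d$ and $s$, with the following property. Fix any $\mathcal A$ and $T$. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge1/c_1$, and suppose that*
$$h=\big(\varepsilon\sigma/(L\sqrt n)\big)^{1/s}\le1/4 .$$

*(a) With $m=\lfloor c_1n\rfloor$ and $q=\lceil s\rceil$, BO-FPP has budget $n$. For every $f$ satisfying Assumption 1,*
$$\mathrm{TV}(Q_f,P_{f,m})\le\varepsilon+P_{f,m}\big(N_T(h)>m/4\big).$$

*(b) Let $m\in(0,\infty]$ be arbitrary. Suppose that $[f]_s\le L/2$ and $P_{f,m}(N_T(h)\ge C_1n)\ge1/2$. Then there is an $f'$ satisfying Assumption 1, with $\sup|f'-f|\le\varepsilon\sigma/\sqrt n$, such that every scheme with budget $n$ has error greater than $\varepsilon$ on $f$ or on $f'$.*

In (b), the scheme may know $\mathcal A$ and the pair $\{f,f'\}$. The proof uses five lemmas. The first describes a run on $f+c$.

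**Lemma 1.** *With the convention $\infty\cdot0=0$, every real sequence satisfies*
$$\sum_{i\le t}(\Delta_iv)^2=\min_{u\in\mathbb R}\Big\{mu^2+\sum_{i\le t}(v_i-u)^2\Big\}.\tag{5}$$
*Under $P_{f,m}$, the conditional law of $\Delta_ty$ given the past is $\mathcal N(\Delta_tf,\sigma^2)$.*

*Proof.* The case $m=\infty$ is immediate. Otherwise, let $E_t$ be the minimum in (5). The function minimized at time $t$ equals
$$E_{t-1}+(m+t-1)(u-\bar v_{t-1})^2+(v_t-u)^2 .$$
Hence $E_t=E_{t-1}+(\Delta_tv)^2$, which proves (5).

Now let $v_i=y_i-f(x_i)=c+\epsilon_i$. Given the past, $c\sim\mathcal N(\bar v_{t-1},\sigma^2/(m+t-1))$. Therefore $v_t\sim\mathcal N(\bar v_{t-1},\sigma^2/\rho_t^2)$, as required. ∎

Lemma 2 shows that the reserve answers adaptive queries exactly. Let $\boldsymbol\theta$ list the true values of $f$ at the deposited points.

**Lemma 2.** *In every round in which BO-FPP does not fail, the conditional law of $\Delta_ty=w_t$ given $D_{t-1}$ and the seed of $\mathcal A$ is $\mathcal N(\mathbf a_t^{\mathrm T}\boldsymbol\theta,\sigma^2)$.*

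*Proof.* Given this past, $\mathbf V$, $\boldsymbol\theta$ and $\mathbf a_t$ are determined. We show by induction that $\mathbf V\succ0$ and that, conditionally, $\mathbf b\sim\mathcal N(\mathbf V\boldsymbol\theta,\sigma^2\mathbf V)$. Deposits preserve both properties.

In Step 6, $(\mathbf b,w_t)$ is jointly Gaussian, with
$$\mathbb Ew_t=\mathbf a_t^{\mathrm T}\boldsymbol\theta,\qquad\mathrm{Var}(w_t)=\sigma^2,\qquad\mathrm{Cov}(\mathbf b,w_t)=\sigma^2\mathbf a_t .$$
Thus $\mathbf b-\mathbf a_tw_t$ is independent of $w_t$. Its law is $\mathcal N(\mathbf V'\boldsymbol\theta,\sigma^2\mathbf V')$, where $\mathbf V'=\mathbf V-\mathbf a_t\mathbf a_t^{\mathrm T}$. Revealing $y_t$ is equivalent to revealing $w_t$, so it leaves this law unchanged. Finally, $\mathbf V'\succ0$ if and only if $\omega_t<1$. ∎

Let $\eta=\eta(f,h,q)$ be the least number such that, on every cube $B\subseteq\mathcal X$ of side $4h$, the interpolation error $e=\Pi_Bf-f$ satisfies
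$$|e(x)|\le\eta,\qquad|e(x)-e(z)|\le\eta\,\tau_h(x,z).$$

**Lemma 3.** *For $x,z$ in such a cube,*
$$\|\boldsymbol\ell(x)\|_2^2\le2^d,\qquad\|\boldsymbol\ell(x)-\boldsymbol\ell(z)\|_2^2\le4d^22^dq^4\,\tau_h(x,z)^2.\tag{6}$$
*If $q=\lceil s\rceil$, then $\eta\le C_{d,s}[f]_sh^s$. If $f$ extends to an entire function and $h=1/4$, then $\eta\le C_fe^{-q}$ for all $q$.*

*Proof.* On $[-1,1]$, let $p_i$ be the Chebyshev polynomials and $u_j$ the nodes. Discrete orthogonality gives $\ell_j(u)=q^{-1}\big(1+2\sum_{i=1}^{q-1}p_i(u_j)p_i(u)\big)$. Since $|p_i|\le1$ and $|p_i'|\le i^2$, it also gives
$$\sum_j\ell_j^2=\frac1q\Big(1+2\sum_{i=1}^{q-1}p_i^2\Big)\le2,\qquad\sum_j(\ell_j')^2=\frac2q\sum_{i=1}^{q-1}(p_i')^2\le2q^4 .$$
After taking tensor products and rescaling, each partial derivative of $\boldsymbol\ell$ has Euclidean norm at most $2^{d/2}q^2/(2h)$. On $B$ we have $\|x-z\|\le4h\,\tau_h(x,z)$, and (6) follows.

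Let $R$ be $f$ minus a Taylor polynomial of degree $q-1$ at a point of $B$. Then $e=\Pi_BR-R$. By (6), if $\zeta$ bounds both $\sup_B|R|$ and $h$ times the Lipschitz constant of $R$ on every such cube, then $\eta\le C_dq^{2+d/2}\zeta$. In the first case, Taylor's theorem gives $\zeta\le C[f]_sh^s$. In the second, Cauchy's estimates give $\zeta\le C_fe^{-2q}$. ∎

The next lemma is the main step. Summing the squared interpolation errors directly would give $T\eta^2$. However, these errors are nearly constant on the cluster of queries, so (5) removes most of the sum.

**Lemma 4.** *For all parameters, BO-FPP satisfies*
$$\mathrm{TV}(Q_f,P_{f,m})\le\eta\sqrt m/\sigma+P_{f,m}\big(N_T(h)>m/4\big).$$

*Proof.* Cut each run just after the first query that makes $N_t(h)>m/4$.

*Geometry.* Consider a round $t>m$ before the cut, and let $z$ attain $N_t(h)$. At most $m/4$ queries are at distance $h$ or more from $z$. Hence the median satisfies $\|z_0-z\|<h$. It follows that $z\in B$, and that every point of $\mathcal X\setminus B$ is farther than $h$ from $z$. There are therefore at most $5m/4$ direct rounds, and Step 3 does not fail.

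*The reserve suffices.* Let $\mathbf V^0$ be the diagonal matrix of the numbers of evaluations deposited so far. Step 5 succeeds if $\mathbf V^0\succ\sum_{i\le t}\mathbf a_i\mathbf a_i^{\mathrm T}$.

Take a nonzero vector $\mathbf u=(\mathbf p,\mathbf v)$, split into node coordinates and direct coordinates, and apply (5) to the sequence $\boldsymbol\phi_i^{\mathrm T}\mathbf u$. If $t\le m$, choosing $u=0$ bounds the sum by $\|\mathbf v\|_2^2<3\|\mathbf v\|_2^2$. If $t>m$, choose $u=\boldsymbol\ell(z)^{\mathrm T}\mathbf p$. By (6),
$$\begin{aligned}
\sum_{i\le t}(\mathbf a_i^{\mathrm T}\mathbf u)^2
&\le mu^2+\sum_{i\text{ direct}}(2v_i^2+2u^2)+4d^22^dq^4N_t(h)\|\mathbf p\|_2^2\\
&\le2\|\mathbf v\|_2^2+\big(\tfrac72+d^2q^4\big)2^dm\|\mathbf p\|_2^2\\
&<3\|\mathbf v\|_2^2+M\|\mathbf p\|_2^2=\mathbf u^{\mathrm T}\mathbf V^0\mathbf u .
\end{aligned}$$
Thus BO-FPP never fails before the cut.

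*The laws are close.* Put $e_i=\boldsymbol\phi_i^{\mathrm T}\boldsymbol\theta-f(x_i)$. This is zero in direct rounds and equals $e(x_i)$ otherwise. By Lemmas 1 and 2, the conditional laws of $\Delta_iy$ in the two runs are Gaussian with variance $\sigma^2$. Their means differ by the $i$-th contrast $\Delta_ie$ of the sequence $(e_i)$.

Let $t$ be the last round before the cut, or $T$ if there is no cut. If $t\le m$, all these differences vanish. Otherwise, (5) with $u=e(z)$ gives
$$\sum_{i\le t}(\Delta_ie)^2\le m\eta^2+\tfrac54m\eta^2+N_t(h)\eta^2\le\tfrac52m\eta^2 .$$
This holds along every history, so the dependence of $z$ on the run causes no difficulty. By (3), the cut runs are within $\eta\sqrt m/\sigma$ in TV.

For any event $E$, intersecting with $\{N_T(h)\le m/4\}$ now gives
$$P_{f,m}(E)-Q_f(E)\le\eta\sqrt m/\sigma+P_{f,m}\big(N_T(h)>m/4\big).$$
Taking the supremum over $E$ completes the proof. ∎

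For the lower bound, we need a converse to (3) that allows adaptive queries.

**Lemma 5.** *Let $g$ be bounded, and put $\Lambda=\sigma^{-2}\sum_{t\le T}(\Delta_tg)^2$. If $P_{f,m}(\Lambda\ge\lambda)\ge p$ for some $\lambda\in(0,1]$, then*
$$\mathrm{TV}(P_{f,m},P_{f+g,m})\ge p^2\sqrt\lambda/16 .$$

*Proof.* By Lemma 1, $\zeta_t=(\Delta_ty-\Delta_tf)/\sigma$ is conditionally standard Gaussian under $P_{f,m}$. The likelihood ratio of $P_{f+g,m}$ to $P_{f,m}$ is $\exp\big(\sum_t\zeta_t\Delta_tg/\sigma-\Lambda/2\big)$.

Each $\Delta_tg$ is known before $y_t$. We can therefore realize the successive terms $\zeta_t\Delta_tg/\sigma$ as increments of a Brownian motion $W$ over successive intervals of lengths $(\Delta_tg/\sigma)^2$. When $\Delta_tg=0$, we use an independent Gaussian for $\zeta_t$. Then $\Lambda$ is a bounded stopping time, and the likelihood ratio is $e^{W_\Lambda-\Lambda/2}$. Optional stopping at $\Lambda\wedge\lambda$ and Jensen's inequality give
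$$2\,\mathrm{TV}\ge\mathbb E\big[\,|e^{W_\lambda-\lambda/2}-1|\,\mathbf 1\{\Lambda\ge\lambda\}\big].$$

The density of $W_\lambda$ is at most $(2\pi\lambda)^{-1/2}$, so $|W_\lambda-\lambda/2|\le p\sqrt\lambda/2$ has probability at most $p/2$. Since $|e^u-1|\ge\min\{1,|u|\}/2$, the integrand is at least $p\sqrt\lambda/4$ with probability at least $p/2$. ∎

**Proof of Theorem 1.** (a) By Lemma 3, $\eta\sqrt m/\sigma\le C_{d,s}\sqrt{c_1}\,\varepsilon$. Choose $c_1$ so small that this is at most $\varepsilon$ and that (4) is at most $n$. Then apply Lemma 4.

(b) Put $\alpha=\varepsilon\sigma/\sqrt n=Lh^s$ and $h'=4dh$. Consider
$$g(x)=\alpha\cos(\xi^{\mathrm T}x/h'+\varphi),$$
where $\xi$ and $\varphi$ are independent and uniform on $[-1,1]^d$ and $[0,2\pi]$. Every such function satisfies
$$[g]_s\le2d\alpha(h')^{-s}\le L/2,\qquad|g(x)-g(z)|\le2d\alpha\,\tau_{h'}(x,z).$$
Write $u=(x-z)/h'$. Since $|\sin v/v|\le1-\min\{1,v^2\}/7$ for real $v$,
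$$\mathbb E_g\big(g(x)-g(z)\big)^2=\alpha^2\Big(1-\prod_{j\le d}\frac{\sin u_j}{u_j}\Big)\ge\frac{\alpha^2}{7}\tau_{h'}(x,z)^2 .$$

Fix a query sequence, and let
$$G=\min_{v\in\mathbb R}\sum_t\big(g(x_t)-v\big)^2=\frac1{2T}\sum_{i,j}\big(g(x_i)-g(x_j)\big)^2 .$$
The bounds above give $\mathbb E_gG\ge\alpha^2N_T(h')/14$ and $G\le4d^2\alpha^2N_T(h')$. Hence $G\ge\alpha^2N_T(h')/28$ with probability at least $1/(112d^2)$ over $g$.

We also have $N_T(h')\ge N_T(h)/(16d^2)$, and $\sigma^2\Lambda\ge G$ by (5). By Fubini's theorem, some fixed $g$ therefore satisfies
$$P_{f,m}\Big(\Lambda\ge\frac{C_1\varepsilon^2}{448d^2}\Big)\ge p:=\frac1{224d^2}.$$
Take $\varepsilon_0=p^2/48$, $C_1=448d^2/\varepsilon_0^2$ and $f'=f+g$. Lemma 5 with $\lambda=(\varepsilon/\varepsilon_0)^2$ gives $\mathrm{TV}(P_{f,m},P_{f',m})\ge3\varepsilon$.

On the other hand, (3) gives $\mathrm{TV}(Q_f,Q_{f'})\le\alpha\sqrt n/(2\sigma)=\varepsilon/2$ for every scheme with budget $n$. By the triangle inequality, its two errors sum to at least $5\varepsilon/2$. ∎

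Theorem 1 turns regret bounds into evaluation bounds. Suppose that
$$r(x)\ge\kappa\|x-x^*\|^2\qquad\text{for all }x\in\mathcal X.\tag{7}$$
Then $N_T(h)\le R_T/(\kappa h^2)$. In the setting of Theorem 1(a), let $s>1$ and suppose that $P_{f,m}(R_T>R)\le\delta$. The error is then at most $\varepsilon+\delta$ as soon as
$$n\ge C_{d,s}\,(R/\kappa)^{s/(s-1)}\big(L/(\varepsilon\sigma)\big)^{2/(s-1)} .$$
The cost is thus governed by the algorithm's cumulative regret rather than by its number of iterations.

The random constant cannot be dispensed with. Take $m=\infty$ and $g\equiv\alpha$ in the proof of (b). Then $\Lambda=T\varepsilon^2/n$, and Lemma 5 applies with $p=1$. So whenever $T\ge48^2n$, every scheme has error greater than $\varepsilon$ on $f$ or on $f+\alpha$, for every algorithm.

## 5 Analysis under GP Priors

We now draw $f$ from a GP. The *average error* of a scheme is $\mathbb E_f\mathrm{TV}(Q_f,P_{f,m})$, which is the TV distance between the two joint laws of $(f,D_T)$. In asymptotic statements, $d$, $k$ and $\sigma$ are fixed.

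### 5.1 Low-Regret Algorithms

**Assumption 2.** $f$ is a zero-mean GP with $k(x,x)=1$, whose kernel is SE or Matérn with $\nu>2$.

We use three known facts.

- **(F1)** Almost surely, $f$ has a unique maximizer, and $r$ grows at least quadratically near it [4, Lemma 2]. By compactness, (7) holds with a random $\kappa>0$.
- **(F2)** Almost surely, $[f]_s<\infty$ for $1\le s<\nu$, and for all $s\ge1$ in the SE case [16]. By Fernique's theorem, $\mathbb E[f]_s^2<\infty$.
- **(F3)** For Matérn, $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [17]. Hence $\|\psi((\cdot-z)/\rho)\|_{\mathcal H}^2\le C_\psi\rho^{-2\nu}$ for smooth compactly supported $\psi$ and $\rho\le1$. For SE with length scale $l$, the products of the functions $e^{-u^2/2}u^j/\sqrt{j!}$ in the coordinates $u$ of $x/l$ form an orthonormal basis of $\mathcal H$. Expanding $f$ in this basis shows that it is almost surely entire.

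Call $\mathcal A$ *low-regret* if, for some $b\ge0$, its ordinary run under the prior satisfies $\Pr(R_T>\sqrt T\log^bT)\to0$.

**Theorem 2.** *Under Assumption 2, UCB is low-regret. Moreover, the following statements hold.*

*(a) For every low-regret $\mathcal A$, the parameters of BO-FPP can be chosen so that its budget is*
$$n=\begin{cases}\tilde O(\sqrt T)&\text{for SE},\\ O(T^a)&\text{for Matérn, with any fixed }a>\nu/(2\nu-2),\end{cases}$$
*and its average error tends to zero. With $f$ integrated out, the law of its output is within $o(1)$ in TV of the law of an ordinary run. Its output satisfies $R_T\le\sqrt T\log^bT+1$ with probability tending to one.*

*(b) Suppose a scheme outputs $T$ points with $R_T=\tilde O(\sqrt T)$ with probability tending to one. Then its budget is $\tilde\Omega(\sqrt T)$ for SE and $\tilde\Omega(T^{\nu/(2\nu-2)})$ for Matérn.*

*(c) Let $\hat x$ be any recommendation computed from $T$ ordinary evaluations of a low-regret algorithm. Then*
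$$\Pr\big(x^*\text{ is interior and }r(\hat x)\le T^{-1/2}\log^{-b-2}T\big)\to0 .$$

We need four further lemmas. Lemmas 6 and 7 follow the localization argument of [4, 5], and are included to cover all $\nu>2$ in the form we use.

**Lemma 6.** *Let $s$ be as in (F2). If $N$ points lie in $J$ cubes of side at most $\rho$ in $\mathcal X$, their kernel matrix satisfies*
$$\log\det(\mathbf I+\sigma^{-2}\mathbf K)\le C\big(J\log(2+N)+N\rho^{2s}\big).$$

*Proof.* Approximate $f$ by a Taylor polynomial on each cube. By (F2), the vector of function values has mean squared distance at most $CN\rho^{2s}$ from a fixed subspace of dimension at most $J\lceil s\rceil^d$. Hence the eigenvalues of $\mathbf K$ after the largest $J\lceil s\rceil^d$ sum to at most $CN\rho^{2s}$. Each of the largest ones is at most $N$. ∎

**Lemma 7.** *Almost surely, UCB satisfies $R_T=O(\sqrt T\log^{2+d/4}T)$.*

*Proof.* Constants may depend on the realization. Consider $x_t$ together with a grid of mesh $t^{-2}$. The probability that $|f-\mu_{t-1}|>\beta_t^{1/2}\sigma_{t-1}$ at one of these points is $O(t^{2d}e^{-\beta_t/2})=O(t^{-2})$. The Borel–Cantelli lemma and the UCB rule give, for all large $t$,
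$$r(x_t)\le2\beta_t^{1/2}\sigma_{t-1}(x_t)+C_0t^{-2}.$$
The exceptional rounds, and those with $r(x_t)\le2C_0t^{-2}$, contribute $O(1)$ to $R_T$.

Among the other rounds up to $T$, let $N$ have regret in $(u,2u]$. In each of them, $\sigma_{t-1}^2(x_t)\ge u^2/(C\log T)$. By (7), their queries lie in a cube of side $C\sqrt u$, which we split into $j^d$ equal cubes. Deleting all other observations can only increase the variances. Thus (1) and Lemma 6 with $s=2$ give
$$Nu^2/\log T\le C\big(j^d\log T+Nu^2/j^4\big).$$
Taking $j=\lceil(2C\log T)^{1/4}\rceil$ yields $N=O(u^{-2}\log^{2+d/4}T)$. Sum $2uN$ over $u=2^iT^{-1/2}$, $i\ge0$. The remaining rounds contribute at most $\sqrt T$. ∎

The next lemma shows that the prior absorbs the random constant.

**Lemma 8.** *Let $m\ge\sqrt T$, and run a low-regret algorithm on $f+c$. The marginal law of $D_T$ is within $o(1)$ of that of an ordinary run, and $\Pr(R_T>\sqrt T\log^bT+1)\to0$.*

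*Proof.* For large $T$, there is $g\in\mathcal H$ with $\sup|g-1|\le1/T$ and $\|g\|_{\mathcal H}^2=O(\log^dT)$. For Matérn, take $g=1$. For SE, take the product over coordinates of
$$e^{-u^2/2}\sum_{j<\lceil\log T\rceil}\frac{(u^2/2)^j}{j!}.$$
The coefficients of this factor in the basis of (F3) are $\sqrt{(2j)!}/(2^jj!)\le1$, and its distance from $1$ is $o(1/T)$.

By (3), the runs on $f+c$ and on $f+cg$ are within $|c|/(2\sigma\sqrt T)$ given $(f,c)$. By the Cameron–Martin formula and Pinsker's inequality, the law of $f+cg$ is within $\mathbb E|c|\,\|g\|_{\mathcal H}/2=o(1)$ of the prior. Finally, the cumulative regrets of any $T$ points on $f$ and on $f+cg$ differ by at most $2|c|$, which tends to zero in probability. ∎

**Lemma 9.** *Let $\hat x$ be computed from adaptive evaluations and independent randomness. Let $v$ be the posterior variance of $\partial_1f(\hat x)$. Then, uniformly over such procedures,*
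$$\Pr\big(x^*\text{ is interior and }r(\hat x)\le v/\log T\big)\to0 .$$
*Moreover, $x^*$ is interior with positive probability.*

*Proof.* If $x^*$ is interior, then $\nabla f(x^*)=0$, and (7) gives $r(\hat x)\ge\kappa\,(\partial_1f(\hat x))^2/[f]_2^2$. The factor $\kappa/[f]_2^2$ exceeds $\log^{-1/2}T$ with probability tending to one. Given the data and $\hat x$, the derivative is Gaussian with variance $v$. Hence
$$\Pr\big((\partial_1f(\hat x))^2\le v\log^{-1/2}T\big)\le\log^{-1/4}T,$$
which proves the first claim.

Let $z$ be the center of $\mathcal X$. The function $k(\cdot,z)$ lies in the support of the prior, and all functions uniformly close to it have only interior maximizers. This proves the second claim. ∎

**Proof of Theorem 2.** Lemma 7 shows that UCB is low-regret.

(a) We choose parameters with $m\ge\sqrt T$ such that
$$\eta\sqrt m\to0\ \text{ almost surely},\qquad\frac{mh^2}{\sqrt T\log^bT}\to\infty.\tag{8}$$

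For SE, take $h=1/4$, $q=\lceil\log T\rceil$ and $m=\lceil\sqrt T\log^{b+1}T\rceil$.

For Matérn, choose $s\in(2,\nu)$ with $a>s/(2s-2)$. There is then a number $\vartheta$ with $a/(2s)<\vartheta<a/2-1/4$. Take $h=T^{-\vartheta}$, $q=\lceil s\rceil$ and $m=\lceil T^a\rceil$.

In both cases, Lemma 3 gives (8), and (4) gives the stated budget. Since $N_T(h)\le R_T/(\kappa h^2)$, Lemma 8 and (F1) show that $\mathbb E_fP_{f,m}(N_T(h)>m/4)\to0$. By Lemma 4 and bounded convergence, the average error tends to zero. The remaining claims follow from Lemma 8.

For the lower bounds, we apply (2) to $\partial_1f(\hat x)$ after $n\ge1$ evaluations at points $x_i'$. First let $g$ be the derivative of $k(\cdot,z)$ with respect to $z_1$ at $z=\hat x$. Then $\|g\|_{\mathcal H}^2=\partial_1g(\hat x)$ is a positive constant, and $|g(x)|\le C\|x-\hat x\|$. Therefore
$$v\ge\frac{1}{C\big(1+\sum_{i\le n}\|x_i'-\hat x\|^2\big)}\ge\frac1{2Cn}.\tag{9}$$
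For Matérn, we may instead take $g=\psi((\cdot-\hat x)/\rho)$, with $\partial_1\psi(0)=1$ and $\rho=n^{-1/(2\nu)}$. By (F3),
$$v\ge n^{-1+1/\nu}/C.\tag{10}$$

(b) Let $\hat x$ be a uniformly chosen output point. By Markov's inequality, $r(\hat x)=\tilde O(T^{-1/2})$ with probability tending to one. By Lemma 9, the deterministic lower bounds in (9) and (10) must then be $\tilde O(T^{-1/2})$. Solving for $n$ gives the claim.

(c) Suppose that $R_T\le\sqrt T\log^bT$ and $r(\hat x)\le T^{-1/2}\log^{-b-2}T$. By (7),
$$\sum_t\|x_t-\hat x\|^2\le2\big(R_T+Tr(\hat x)\big)/\kappa\le4\sqrt T\log^bT/\kappa .$$
Outside an event of vanishing probability, (9) then gives $v\ge T^{-1/2}\log^{-b-1}T$. Hence $r(\hat x)\le v/\log T$, and Lemma 9 applies. ∎

Theorem 2 gives a strict comparison at equal evaluation cost. With $n$ evaluations, a uniformly chosen query of UCB under BO-FPP has, with probability tending to one, regret $\tilde O(1/n)$ for SE. For Matérn, it has regret at most $n^{-\lambda}$ for any prescribed $\lambda<1-1/\nu$. By (c), no recommendation from $n$ ordinary UCB evaluations improves on the exponent $1/2$ when the maximizer is interior.

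### 5.2 Arbitrary Algorithms

If the queries do not cluster, Theorem 1 permits only a constant-factor reduction. The next theorem locates the saving more precisely in terms of the information gain.

**Theorem 3.** *Let $f$ be a zero-mean GP with continuous sample paths and a nonzero continuous kernel satisfying $k(x,x)\le1$.*

*(a) Let $0<p\le1/2$ and $T\ge18\gamma_T$. For every $\mathcal A$ and $m=\infty$, there is a scheme with budget $T-\lfloor pT/4\rfloor$ and average error at most $2p\sqrt{\gamma_T}+e^{-pT/16}$.*

*(b) Let $\mathcal A$ query a fixed sequence attaining $\gamma_T$, and let $m\in(0,\infty]$. Every scheme with budget $n\ge1$ and average error at most $1/2$ satisfies*
$$\gamma_T\le(\sqrt{\gamma_n}+6)^2+\tfrac12\log(1+T/\sigma^2).$$

*(c) For Matérn with $\nu>2$, the largest saving $T-n$ attainable for every algorithm at average error $1/2$ is*
$$T^{1-d/(4\nu+2d)+o(1)}=T^{1+o(1)}/\sqrt{\gamma_T},$$
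*whether or not a random constant is allowed.*

*Proof.* (a) Compute $\mu_{t-1}$ and $\sigma_{t-1}$ from all the data given to $\mathcal A$. Call round $t$ *eligible* if $v_t=\sigma_{t-1}^2(x_t)/\sigma^2\le1/4$. In an eligible round, with probability $p$, skip the evaluation and return a draw from $G=\mathcal N(\mu_{t-1}(x_t),\sigma^2)$. Otherwise, return a real evaluation.

Given $f$ and the past data, the reply in an eligible round has law $(1-p)F+pG$, where $F=\mathcal N(f(x_t),\sigma^2)$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(F\,\|\,(1-p)F+pG\big)\le\frac{p^2}{1-p}\chi^2(G\|F)\le2p^2\big(e^{(f(x_t)-\mu_{t-1}(x_t))^2/\sigma^2}-1\big).$$
In the real run, the last bracket has conditional mean $(1-2v_t)^{-1/2}-1$. This is at most $2\log(1+v_t)$ for $v_t\le1/4$. By the chain rule and (1), the total relative entropy is at most $8p^2\gamma_T$. The TV distance is therefore at most $2p\sqrt{\gamma_T}$.

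By (1), at most $2\gamma_T/\log(5/4)\le T/2$ rounds are ineligible. By Chernoff's bound, fewer than $pT/4$ rounds are skipped with probability at most $e^{-pT/16}$. Declaring failure if the budget would be exceeded proves (a).

(b) In the real run, let $\imath$ be the logarithm of the ratio of the density of $y_{1:T}$ given $f$ to its marginal density, and let $I=\mathbb E\imath$. The noise vector, including $c$, has precision matrix $\sigma^{-2}(\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/(m+T))$. Let $\lambda_j$ be the eigenvalues of its product with $\mathbf K_T$. Diagonalization gives
$$I=\tfrac12\sum_j\log(1+\lambda_j),\qquad\mathrm{Var}(\imath)=\sum_j\frac{\lambda_j}{1+\lambda_j}\le2I .$$
Rank-one interlacing and $\lambda_{\max}(\mathbf K_T)\le T$ give $I\ge\gamma_T-\frac12\log(1+T/\sigma^2)$. It remains to show that $\sqrt I\le\sqrt{\gamma_n}+6$.

Suppose otherwise. Put $u=I-4\sqrt I$, so that $\sqrt u\ge\sqrt I-4>\sqrt{\gamma_n}+2$. By Chebyshev's inequality, the event $E=\{\imath\ge u\}$ has probability at least $7/8$ in the real run. For each fixed output, Markov's inequality shows that the set of $f$ for which $E$ holds has prior probability at most $e^{-u}$. Failure is counted as outside $E$.

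We may assume that the scheme makes exactly $n$ evaluations. Let $\mathbb E_0$ denote expectation when they return pure noise, and let $\mathcal L(f)$ be the likelihood ratio of the scheme's observations under $f$ to that case. For its evaluated points and replies, write $\mathbf A=\mathbf K_n/\sigma^2$ and $\mathbf w=y_{1:n}/\sigma$. For $a\ge1$, put
$$\Xi=\det(\mathbf I+a\mathbf A),\qquad S=\mathbf w^{\mathrm T}\mathbf A(\mathbf I+a\mathbf A)^{-1}\mathbf w .$$
Gaussian integration over the prior gives
$$\mathbb E_f\mathcal L(\sqrt a\,f)=\Xi^{-1/2}e^{aS/2},\qquad\mathbb E_f\mathcal L(f)^a=\Xi^{-1/2}e^{a^2S/2}.$$
The first expression has $\mathbb E_0$-mean one, even for adaptive evaluations. Since $\Xi\le e^{2a\gamma_n}$, it follows that
$$\mathbb E_0\big(\mathbb E_f\mathcal L(f)^a\big)^{1/a}\le e^{(a-1)\gamma_n}.$$

By Hölder's inequality, the probability of $E$ under the scheme is at most $e^{(a-1)\gamma_n-u(a-1)/a}$. Taking $a=\sqrt{u/\gamma_n}$ makes this $e^{-(\sqrt u-\sqrt{\gamma_n})^2}\le e^{-4}$. The average error is then at least $7/8-e^{-4}>1/2$, a contradiction.

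(c) Put $\vartheta=d/(2\nu+d)$. Lemma 6, with $\rho\asymp T^{-1/(2s+d)}$ and $s$ arbitrarily close to $\nu$, gives $\gamma_T\le T^{\vartheta+o(1)}$.

Conversely, split $\mathcal X$ into cubes of side $\rho\asymp T^{-1/(2\nu+d)}$. For any design of at most $T$ points, some cube contains at most $T\rho^d$ of them. Apply (2) and (F3) to a bump supported in that cube. The posterior variance at its center is at least $T^{\vartheta-1}/C$. Extending an optimal design by such points one at a time, and using (1), gives
$$\gamma_T-\gamma_n\ge(T-n)T^{\vartheta-1}/C\qquad(0\le n\le T).$$
In particular, $\gamma_T=T^{\vartheta+o(1)}$. Part (b) now gives $T-n\le T^{1-\vartheta/2+o(1)}$. Part (a) with $p=1/(8\sqrt{\gamma_T})$ attains this order. ∎

## 6 Conclusion

For smooth objectives and Gaussian noise, the number of evaluations needed to reproduce a BO run, up to a random additive constant, is governed by the spread of its queries. BO-FPP attains this number up to constant factors without inspecting the algorithm. Under SE priors and Matérn priors with $\nu>2$, pseudo-points can replace all but a polynomially small fraction of the evaluations of UCB.

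These results are theoretical, and we report no experiments. The framework needs the noise variance and a smoothness bound, its constants grow exponentially with $d$, and it saves evaluations rather than computation. Extending it to unknown noise and smoothness remains open.
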